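# The Limits of Convex Relaxation for Heated Oil Pipeline Problems on Branched Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Huang, Dai and Li showed that, on a single heated oil pipeline, preprocessing decides feasibility and makes a convex relaxation equivalent to the nonconvex continuous problem. This paper determines how far these two results extend to acyclic networks with prescribed steady flows. Call a junction regulated if both of its branches have a pressure regulator at the junction. For convex, strictly decreasing friction laws, the equivalence holds whenever all junctions are regulated. One unregulated junction can make the relaxation gap arbitrarily large, however the variable bounds are tightened. For every fixed such law that is efficiently computable and not affine, the continuous problem is NP-hard on trees that only split and on trees that only merge. For feasibility, splits and merges differ. With unregulated splits it is NP-hard on trees, even if all merges are regulated. For decreasing piecewise linear laws, it is decidable in polynomial time on trees with regulated splits and arbitrary merges, and on trees without merges. Beyond trees, either kind of unregulated junction makes feasibility strongly NP-hard.

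**Key words:** Heated oil pipeline problem; MINLP; Convex relaxation; Bound tightening; NP-hardness

## 1. Introduction

Viscous crude oil is both pumped and heated on its way to a refinery. Warmer oil loses less head to friction, so an operator can trade fuel against electricity. Finding the cheapest safe scheme is the heated oil pipeline (HOP) problem.

Yang et al. (2019) formulated this problem for a single line as a mixed integer nonlinear program (MINLP). Their friction equations are nonconvex even when the pump counts are continuous. Their Theorem 1 shows that these equations can nevertheless be relaxed to convex inequalities at no loss, once the temperature bounds are tight. Their Theorem 4 provides a preprocessing procedure that tightens the bounds or detects infeasibility. Their branch-and-bound algorithm rests on these two results. Real systems, however, collect oil from several fields and deliver it to several customers. We ask whether the two results survive when the line branches.

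Related questions have been studied for other networks. For water, Fooladivanda and Taylor (2018) obtained exact conic relaxations using pressure reducing valves, and Singh and Kekatos (2020) gave conditions under which a penalized relaxation is exact. Lehmann et al. (2016) proved that AC power flow feasibility is NP-hard on trees. Groß et al. (2019) separated easy and hard cases of potential-based flows. Pfetsch et al. (2026) optimized district heating networks by spatial branch-and-bound.

In all those models the flows are unknown. Here they are data, mixing is linear, and the only nonlinearity is the dependence of friction on temperature. To our knowledge, the only previous lower bound for this model is the NP-hardness result of Yang et al., which uses integer pumps and pipes of length zero. It does not concern the continuous problem or feasibility.

We make three contributions. Firstly, we extend the equivalence to networks with regulated junctions and show that a single unregulated junction destroys it. Secondly, we prove lower bounds that exclude any polynomial-time replacement unless P = NP. They use no integer decisions and hold for every fixed friction law that is convex, strictly decreasing, efficiently computable and not affine. Thirdly, for piecewise linear laws, we give a polynomial feasibility test for the classes of trees left open by these lower bounds. Table 1 shows the resulting classification.

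**Table 1. The Continuous Problem on Trees.**

| | No merges | Regulated merges | Arbitrary merges |
|---|---|---|---|
| **No splits** | I (Yang et al.) | I | II |
| **Regulated splits** | I | I | II |
| **Arbitrary splits** | II | III | III |

- **I:** The convex relaxation is exact after preprocessing.
- **II:** Optimization is NP-hard, but feasibility is polynomial for piecewise linear laws.
- **III:** Feasibility is NP-hard.

Section 2 states the model, and Section 3 treats the equivalence. Section 4 gives the lower bounds and Section 5 the feasibility test. Section 6 concludes. Proofs are in the Appendix.

## 2. The MINLP Model on a Network

### 2.1. Problem Descriptions, Assumptions and Notations

A network is a directed acyclic graph with $N$ arcs, each of which is a *pipe segment* or a *station*. According to its numbers of incoming and outgoing arcs, a node is a source $(0,1)$, a sink $(1,0)$, a through node $(1,1)$, a *split* $(1,2)$ or a *merge* $(2,1)$. Splits and merges are the *junctions*.

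Each arc $a$ carries a prescribed flow $Q_a>0$, and flow is conserved except at sources and sinks. The network is a *tree* if its underlying undirected graph is a tree. In that case the supplies and demands determine the flows.

As in Yang et al., every station has a regulator, which can lower the head by any amount. A station may also have pumps and a furnace. A station with neither is a *valve*.

**Definition 1.** A split is *regulated* if both outgoing arcs are stations. A merge is *regulated* if both incoming arcs are stations.

The friction in segment $a$ is $L_af(T)$, where $T$ is the average oil temperature. The constant $L_a>0$ collects length, diameter and flow, as in the Darcy–Weisbach formula within one flow regime. The friction law $f$ is defined on an open interval $J$ containing all temperature bounds and ground temperatures.

**Assumption 1.** The law $f$ is positive, convex and strictly decreasing on $J$.

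**Assumption 2.** The law $f$ is not affine. At each fixed rational point of $J$, its value can be computed to $b$ bits in time polynomial in $b$.

Assumption 2 is used only for the complexity lower bounds. In the test instance of Yang et al., the viscosity $\nu$ is a sum of two decaying exponentials. It is log-convex, so the corresponding law $f=\nu^{1/4}$ satisfies both assumptions.

### 2.2. The Model and Its Two Relaxations

Each node $v$ has a temperature $T_v$ and a head $H_v$. Oil leaves arc $a$ at temperature $\theta_a$. A segment $a=(u,v)$ has a cooling factor $\lambda_a\in(0,1]$, a ground temperature $T_a^g$ (including any constant friction heat) and an elevation difference $Z_a$. It imposes

$$\theta_a=\lambda_aT_u+(1-\lambda_a)T_a^g,\qquad H_v=H_u-F_a-Z_a, \tag{1}$$

$$F_a=L_a\,f\!\left(\tfrac13T_u+\tfrac23\theta_a\right). \tag{2}$$

A station $a=(u,v)$ runs $x_a$ constant speed pumps and $y_a$ shifted speed pumps, the latter with total head $p_a$. It imposes

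$$\theta_a=T_u+\Delta T_a,\qquad 0\le \Delta T_a\le\Delta_a, \tag{3}$$

$$H_v\le H_u+x_aH_a^{CP}+p_a,\qquad y_a\underline H_a^{SP}\le p_a\le y_a\overline H_a^{SP}. \tag{4}$$

All pump data are nonnegative. The value $\Delta_a=0$ means that there is no furnace, and a large $\Delta_a$ means an unlimited thermal load. At every node $v$ we require

$$\sum_{a\text{ into }v}Q_a(\theta_a-T_v)=0,\qquad (T_v,H_v)\in B_v:=[\underline T_v,\overline T_v]\times[\underline H_v,\overline H_v]. \tag{5}$$

Problem (NHOP) minimizes a linear function of $(x,p,\Delta T)$ with nonnegative prices, subject to (1)–(5), with $x$ and $y$ integral and between given bounds. On a path this is the model of Yang et al. We use their two relaxations:

- (NHOPnr1) drops integrality. We call it the continuous problem.
- (NHOPnr2) also replaces "$=$" by "$\ge$" in (2). Under Assumption 1 it is convex.

**Remark 1.** Running all pumps at their maxima preserves (4). Hence (NHOP) is feasible exactly when (NHOPnr1) is, as on a single line.

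A *run* is a directed path of segments whose inner nodes are through nodes. Its *gain* is the final head minus the initial head. By (1) and (2), the gain is a function of the initial temperature. Changing the last $Z_a$ shifts it by any desired constant.

## 3. The Equivalence of the Relaxations and Its Failure

### 3.1. Networks with Regulated Junctions

Consider a maximal run $v_0,\dots,v_n$ with initial temperature $t$. Let $G_k(t)$ be the sum of $F_a+Z_a$ over its first $k$ segments, computed from (1) and (2). Every feasible scheme satisfies

$$\underline H_{v_k}+G_k(t)\le \overline H_{v_l}+G_l(t),\qquad 0\le k<l\le n. \tag{6}$$

By *preprocessing* we mean lowering $\overline T_{v_0}$ to the largest $t\in[\underline T_{v_0},\overline T_{v_0}]$ that satisfies (6), for every maximal run. If there is no such $t$, the instance is infeasible.

**Theorem 1.** *Suppose Assumption 1 holds and all junctions are regulated. After preprocessing, every feasible point of (NHOPnr2) can be turned into a feasible point of (NHOPnr1) by changing only heads and frictions. The two problems therefore have the same optimal value.*

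The proof is the argument of Lemma 2 of Yang et al., applied to each run separately. The rest of the paper concerns what lies beyond this direct extension.

### 3.2. One Unregulated Junction

**Example 1.** Let $f$ satisfy Assumption 1, and choose the temperature scale so that $[0,1]\subset J$. Put

$$\phi(T)=\frac{f(0)-f(T)}{f(0)-f(1)}.$$

A segment with $\lambda_a=1$ can be given the gain $\phi(T)+c$ for any constant $c$. Unless stated otherwise, nodes have bounds $[0,1]\times[0,10]$. There is one furnace, with $\Delta_a=1$ and price $\varepsilon$. There are two pumps, with heads $p_1,p_2\in[0,1]$ and price $1$.

(a) *One split.* A source with state $(T,H)=(0,10)$ feeds a split $v$ through the furnace. One branch is pump 1. The other consists of a segment of gain $\phi+5$ into a valley, a segment of gain $\phi-6$, and pump 2. Both branches end in sinks with head fixed at $5$.

The valley head is at most $10$. Hence $H_v\le5-\phi(T_v)$, and pump 2 receives head at most $4+\phi(T_v)$. This gives

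$$p_1\ge\phi(T_v),\qquad p_2\ge1-\phi(T_v),$$

so every scheme costs at least $1$. Two feasible schemes, both with valley head $10$, are

$$\text{cold: }(T_v,H_v,p_1,p_2)=(0,5,0,1),\qquad \text{hot: }(T_v,H_v,p_1,p_2)=(1,4,1,0).$$

Take the hot scheme, but give $H_v$, $p_1$ and the friction of the first segment their cold values. This point is feasible for (NHOPnr2) and costs $\varepsilon$.

(b) *One merge.* A source with state $(0,5)$ feeds a station containing the furnace and pump 1. A segment of gain $\phi-6$ leads to a summit, and a segment of gain $\phi+5$ leads on to a merge $v$. A second source with state $(0,5)$ feeds $v$ through pump 2. A valve joins $v$ to a sink with head $0$.

Let $T$ be the furnace outlet temperature. The summit head is nonnegative, so $p_1\ge1-\phi(T)$ and $p_2\ge\phi(T)$. Setting the summit head to $0$ attains both bounds, for $T=0$ and for $T=1$. Take the hot scheme, but give $H_v$, $p_2$ and the second friction their cold values. Again we obtain a relaxed point of cost $\varepsilon$.

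In both networks, the ratio of the two optimal values is at least $1/\varepsilon$. Moreover, every coordinate of the relaxed point occurs in some feasible scheme. No valid tightening of variable bounds can remove that point.

## 4. A Complexity Analysis for Unregulated Junctions

Example 1 leaves open whether some other tractable relaxation is exact. This section shows that none is, unless P = NP. The law $f$ is fixed throughout, and all other data are rational.

### 4.1. A Switch Built from Pipes

Forcing a continuous variable to be binary by concavity is a classical device (Sahni 1974). Here it must be realized with a single friction law, which we cannot choose. We compare a branch on which $f$ is visibly curved with a branch on which the oil has cooled so much that $f$ is nearly affine. Write $d(s)=\min\{s,1-s\}$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. After a rational affine change of the temperature scale, $[-1,1]\subset J$ and the following holds. There are rationals $\gamma\in(0,1)$ and $\Lambda\ge1$, an integer $k\ge1$, and functions $\phi_1,\phi_2,\phi_3:[0,1]\to[0,1]$ fixing $0$ and $1$, such that*

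$$\phi_1(s)\ge s+2\gamma d(s),\qquad \phi_2(s)\le s+\gamma d(s),\qquad \phi_3\text{ is }\Lambda\text{-Lipschitz}.$$

*Given a rational $\delta\in(0,1/100]$, one can compute in polynomial time runs $R_1,R_2,R_3$ with the following properties for every initial temperature $s\in[0,1]$.*

1. *Their gains $\tilde\phi_i$ satisfy $|\tilde\phi_i(s)-\phi_i(s)|\le\delta$.*
2. *Their final temperatures are $s/2$, $2^{-k-1}s$ and $(s-1)/2$, respectively.*
3. *$R_1$ and $R_3$ are single segments, and each initial part of $R_2$ has gain in $[-\delta,1+\delta]$.*

Let $R_i[c]$ denote $R_i$ with its gain shifted by $c$ on the last segment. Unless stated otherwise, nodes in the constructions have bounds $[-1,1]\times[0,10]$. We use three components.

- A *heater* is a source with state $(0,5+2\delta)$, followed by a station with $\Delta_a=1$ and no pump.
- A *tee switch* starts at a split, its input. One branch is a valve followed by $R_2[-5]$ and a sink. The other is $R_1[5-2\delta]$, whose last node is the output.
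- A *loop switch* starts at a regulated split, its input, which is fed by a heater. One branch is a valve followed by $R_1[5]$. The other is a valve, $R_2$ and another valve. The branches carry equal flows and meet in a merge, the output.

**Lemma 2.** *Let either switch have input temperature $s\in[0,1]$. If its constraints hold, then $d(s)\le4\delta/\gamma$. If $s\in\{0,1\}$, they can be met with input head at most $5+2\delta$. The output temperature is $\kappa s$, where $\kappa>0$ depends only on $f$ and the kind of switch.*

### 4.2. The Lower Bounds

**Theorem 2.** *Fix any $f$ satisfying Assumptions 1 and 2. Deciding whether the optimal value of (NHOPnr1) is at most a given number is NP-hard on (a) trees without merges and (b) trees without splits.*

**Theorem 3.** *For the same laws, feasibility of (NHOPnr1) is NP-hard on trees that have no pumps and whose merges are all regulated.*

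**Theorem 4.** *For the same laws, feasibility of (NHOPnr1) is strongly NP-hard on general acyclic networks without pumps. This holds if all merges are regulated, and also if all splits are regulated.*

**Remark 2.** The instances have no integer decisions, so the theorems also apply to (NHOP). Each unregulated junction in them lacks only one of its two regulators. All nodes other than sources have the same head bounds. Affine laws must be excluded, since for them (NHOPnr1) is a linear program.

## 5. A Propagation Algorithm for Feasibility

The preprocessing of Yang et al. also decides feasibility. This property extends further than the equivalence does, and it does not require convexity of $f$.

**Theorem 5.** *Let the network be a tree. Let $f$ be continuous and piecewise linear, with $K$ pieces given by rational input data. One can decide feasibility of (NHOP), and find a feasible scheme if one exists, in polynomial time in each of the following cases:*

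*(a) there is no merge;*

*(b) every split is regulated and $f$ is nonincreasing.*

By Remark 1, we may replace (4) by $H_v\le H_u+P_a$, where $P_a$ is the largest total pump head.

An arc $a=(u,v)$ has an *entry state* $(T_u,H_u)$ and an *exit state* $(\theta_a,H_v)$. Cutting the tree at the entry or exit of $a$ gives an upstream side, containing $u$, and a downstream side, containing $v$. At an entry we impose $B_u$ on both sides. At an exit we impose the head bounds of $v$ on both sides. Let $U$ and $D$ be the sets of states at the cut that extend feasibly to the upstream and downstream side, respectively.

**Algorithm 1. The Propagation Algorithm.**

Root the tree at a source. Working from the leaves toward the root, compute at each cut the set for the side not containing the root, using the following rules.

1. At a source or sink $v$, start with $B_v$. At a through node $v$, intersect with $B_v$.
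2. Across an arc, take the image of $U$ or the preimage of $D$, and impose the bounds of the new cut.
3. At a split with incoming arc $a$ and outgoing arcs $b,c$, use
$$D_a=D_b\cap D_c,\qquad U_b=U_a\cap D_c. \tag{7}$$
4. At a merge $v$ with incoming arcs $a,b$, flow fractions $\alpha,\beta$ and outgoing arc $c$, use
$$\begin{aligned}U_c&=B_v\cap\{(\alpha T+\beta T',H):(T,H)\in U_a,\ (T',H)\in U_b\},\\ D_a&=\{((T-\beta T')/\alpha,H):(T,H)\in D_c,\ (T',H)\in U_b\}.\end{aligned} \tag{8}$$

Report feasibility exactly when the set at the root is nonempty.

In (7) and (8), subscripts refer to the arc ends at the junction. When $b$ is a station, we enlarge $U_b$ in (7) by all points of $B_v$ vertically below its points, where $v$ is the split. Because of the regulator, this does not change the image of $U_b$ across $b$.

Propagation on a tree is standard (Freuder 1982), and it is correct because the two sides share only the state at the cut. The difficulty is that the sets are nonconvex and may become exponentially complicated. In case (b), an order structure prevents this.

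**Definition 2.** A compact polygonal set in the $(T,H)$-plane is a *rising band* if it is connected and closed under coordinatewise minimum and maximum. A *falling band* is the image of a rising band under $(T,H)\mapsto(-T,H)$. The empty set counts as both.

Bands are continuous relatives of the connected row-convex constraints of Deville et al. (1999).

**Lemma 3.** *In case (b) of Theorem 5, every computed set $U$ is a rising band and every computed set $D$ is a falling band.*

**Lemma 4.** *In case (b), every computed set has $O(KN^2)$ vertices.*

**Lemma 5.** *In case (a), every computed set is a union of $O(KN)$ convex polygons, each with $O(N)$ edges.*

Lemma 3 explains the asymmetry in Table 1. A merge adds horizontal sections of bands, which preserves connectedness. A split intersects bands, and without regulators the intersection can be disconnected.

## 6. Some Concluding Remarks

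Among the classes in Table 1, the equivalence of Yang et al. holds exactly where every junction is regulated. For every rational piecewise linear law satisfying Assumptions 1 and 2, the table also locates exactly where feasibility becomes NP-hard. On general acyclic networks with both splits and merges, the intermediate class II disappears by Theorem 4.

The results have limitations. The reductions on trees are from Subset Sum, so they establish only weak NP-hardness. The constructions use valves and specially chosen elevations and pipe constants, and they say nothing about typical instances. We have not proved Theorem 5 for smooth laws, and the approximability of the optimal cost in class II remains open.

## Appendix. Proofs of Lemmas and Theorems

### Proof of Theorem 1

A regulated junction meets at most one segment. Hence the maximal runs are node-disjoint. Stations meet a run only by entering its first node or leaving its last node.

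Take a feasible point of (NHOPnr2) and a maximal run, with initial temperature $t$ and heads $\check H_0,\dots,\check H_n$. For $k<l$, the function $G_l-G_k$ is nonincreasing. Since (6) holds at the preprocessed upper bound, it holds at $t$. Write $G_k=G_k(t)$. The relaxed friction inequalities imply that $\check H_k+G_k$ is nonincreasing in $k$. Define

$$h=\min\Big\{\check H_0,\ \min_{0\le l\le n}(\overline H_{v_l}+G_l)\Big\},\qquad H_{v_k}=h-G_k.$$

These heads satisfy (1) with the frictions (2), and they satisfy the upper bounds.

Fix $k$. The term $\check H_0$ and the terms with $l\le k$ are at least $\check H_k+G_k$. The terms with $l>k$ are at least $\underline H_{v_k}+G_k$ by (6). Hence $H_{v_k}\ge\underline H_{v_k}$. For $k=n$, the same argument gives $H_{v_n}\ge\check H_n$. Also $H_{v_0}\le\check H_0$.

After treating every run in this way, no station's entry head has decreased and no station's exit head has increased. So (4) still holds. ∎

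### Proof of Lemma 1

Since $f$ is not affine, some $t^*\in J$ has no neighborhood on which $f$ is affine. Choose rationals $t_0$ and $\tau>0$ with $[t_0-\tau,t_0+\tau]\subset J$ and $t^*\in(t_0,t_0+2\tau/3)$. Measure temperature by $(T-t_0)/\tau$. This preserves the form of the model.

All segments will have $\lambda_a=1/2$. With ground temperature $0$ and initial temperature $s$, a segment has friction $L_ag(s)$, where $g(s)=f(2s/3)$. Define

$$\psi_i(s)=\frac{g(0)-g(2^{-i}s)}{g(0)-g(2^{-i})},\qquad i=0,1,\dots$$

On $[0,1]$, each $\psi_i$ is concave, increasing and Lipschitz, and it fixes $0$ and $1$.

*The run $R_1$.* Let $\phi_1=\psi_0$. It is the gain of the segment with $L_a=1/(g(0)-g(1))$ and $Z_a=-L_ag(0)$. The concave function $\phi_1(s)-s$ vanishes at $0$ and $1$ but not identically, so it is positive at $1/2$. Choose a rational $\gamma$ with $0<\gamma\le\phi_1(1/2)-1/2$. Concavity gives $\phi_1(s)-s\ge2\gamma d(s)$.

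*The run $R_2$.* Every chord of $g$ within $[0,2^{-i}]$ has slope between $g'_+(0)$ and $g'_+(2^{-i})$. The right derivative of a convex function is right-continuous, and $g'_+(0)$ is finite and negative. Hence, for some $k\ge1$, all chord slopes of $\psi_k$ lie within $\gamma/2$ of $1$. It follows that $\psi_k(s)-s\le\gamma d(s)/2$.

By the Lipschitz property, there is a constant $M$ with $\psi_i(s)-s\le Md(s)$ for all $i<k$. Choose positive rationals $\omega_0,\dots,\omega_k$ with sum $1$ and $M(1-\omega_k)\le\gamma/2$. Then $\phi_2=\sum_i\omega_i\psi_i$ satisfies $\phi_2(s)-s\le\gamma d(s)$.

Let $R_2$ consist of segments $i=0,\dots,k$ with ground temperature $0$ and

$$L_i=\frac{\omega_i}{g(0)-g(2^{-i})},\qquad Z_i=-L_ig(0).$$

Segment $i$ has initial temperature $2^{-i}s$ and gain $\omega_i\psi_i(s)$. So $R_2$ has gain $\phi_2$, and its initial parts have gains in $[0,1]$.

*The run $R_3$.* Take one segment with ground temperature $-1$. Its final temperature is $(s-1)/2$ and its average temperature is $(2s-1)/3$. Put $L_a=1/(f(-1/3)-f(1/3))$ and $Z_a=-L_af(-1/3)$. The gain $\phi_3$ is increasing and Lipschitz, and it fixes $0$ and $1$.

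The finitely many constants $L$ and $Z$ are fixed rational expressions in values of $f$ at fixed rational points. By Assumption 2, they can be rounded in polynomial time so that every gain, including those of initial parts, changes by at most $\delta$. Rounding does not affect temperatures. ∎

### Proof of Lemma 2

In the tee switch, let $H$ be the input head. The lower bound at the sink and the upper bound at the output give

$$5-\tilde\phi_2(s)\le H\le5+2\delta-\tilde\phi_1(s).$$

In the loop switch, let $H'$ be the output head. The run $R_1[5]$ starts with head at least $0$, and $R_2$ starts with head at most $5+2\delta$. Hence

$$5+\tilde\phi_1(s)\le H'\le5+2\delta+\tilde\phi_2(s).$$

In both cases $\tilde\phi_1(s)-\tilde\phi_2(s)\le2\delta$, so $\gamma d(s)\le\phi_1(s)-\phi_2(s)\le4\delta$.

Now let $s\in\{0,1\}$, so that $|\tilde\phi_1(s)-\tilde\phi_2(s)|\le2\delta$.

- In the tee switch, take $H=5-\tilde\phi_2(s)$ and do not throttle. The sink has head $0$, and the output head lies in $[10-4\delta,10]$.
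- In the loop switch, take input head $5+2\delta$ and throttle to $0$ before $R_1[5]$. On the other branch, throttle only in the last valve, down to $5+\tilde\phi_1(s)$.

All remaining heads lie in $[3,7]$. Finally, $\kappa=1/2$ for the tee switch and $\kappa=1/4+2^{-k-2}$ for the loop switch. ∎

### Proof of Theorem 2

We reduce from Subset Sum, which is NP-complete (Garey and Johnson 1979). Given positive integers $w_1,\dots,w_n$ and $S<W:=\sum_iw_i$, it asks whether $\sum_iw_i\sigma_i=S$ for some $\sigma\in\{0,1\}^n$. Set

$$\delta=\frac{\gamma}{100\Lambda W}.$$

For $s_i\in[0,1]$, let $\bar s_i$ be a nearest point of $\{0,1\}$. If each $s_i$ is the input temperature of a feasible switch, Lemmas 1 and 2 give

$$\sum_iw_i|s_i-\bar s_i|\le\frac1{25},\qquad \sum_iw_i|\tilde\phi_3(s_i)-\bar s_i|\le\frac1{20}. \tag{9}$$

**(a)** Start a trunk at a source with state $(0,8)$. For $i=1,\dots,n$, append the following.

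- A station with no pump, $\Delta_a=2$ and furnace price $c_i$ leads to a split whose temperature $s_i$ is bounded by $[0,1]$.
- One branch of the split is a valve leading to a tee switch, whose output is a sink.
- The other branch continues the trunk. It is $R_3$ with $L_a$ and $Z_a$ multiplied by $w_i/W$.

The last trunk segment ends in a sink, and its gain is lowered by a further $8+(S-1/4)/W$. Every sink receives one unit of flow. The head bound at the last sink forces

$$\sum_iw_i\tilde\phi_3(s_i)\ge S-\tfrac14. \tag{10}$$

The temperature rises are $s_1$ and, for $i\ge2$, $s_i+(1-s_{i-1})/2$. They always lie in $[0,2]$. Choose $c_n=w_n$ and $c_i=w_i+c_{i+1}/2$ for $i<n$. Then the cost is

$$C_0+\sum_iw_is_i,\qquad C_0=\tfrac12\sum_{i\ge2}c_i.$$

If $\sigma$ solves Subset Sum, take $s=\sigma$ and do not throttle on the trunk. The trunk heads before the last sink lie in $[8-\delta,9+\delta]$, so the valves can supply the heads required by Lemma 2. The last head is within $\delta$ of $1/(4W)$ and is therefore admissible. This scheme costs $C_0+S$.

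Conversely, suppose a feasible scheme costs at most $C_0+S+1/2$. By (9) and (10), the integer $\sum_iw_i\bar s_i$ lies strictly between $S-1$ and $S+1$. It therefore equals $S$.

**(b)** For each $i$, a heater with furnace price $w_i$ produces temperature $s_i$ and feeds a merge $v_i$ through $R_1[5]$. A second source, with state $(0,5)$, feeds $v_i$ through a station. This station has no furnace and one permanently running shifted speed pump, with head $p_i\in[0,2]$ and price $w_i$. Both flows equal $w_i$, so $T_{v_i}=s_i/4$.

Join the nodes $v_i$ to one sink by a merging tree of valves. Fix the sink temperature at $S/(4W)$. By (5), this is the constraint $\sum_iw_is_i=S$.

The run $R_1[5]$ starts with nonnegative head, so

$$p_i\ge H_{v_i}-5\ge\tilde\phi_1(s_i)\ge s_i+2\gamma d(s_i)-\delta.$$

Every feasible scheme therefore costs at least

$$2S+2\gamma\sum_iw_id(s_i)-\delta W.$$

If Subset Sum has no solution, then $\sum_iw_id(s_i)\ge|\sum_iw_i\bar s_i-S|\ge1$, and the cost exceeds $2S+\gamma$.

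If $\sigma$ is a solution, take $s=\sigma$ and $p_i=\max\{0,\tilde\phi_1(s_i)\}$. Start each $R_1[5]$ at head $0$, and use head $0$ after every valve. This scheme is feasible and costs at most $2S+\delta W<2S+\gamma$. ∎

### Proof of Theorem 3

Use the Subset Sum instance and the value of $\delta$ from the previous proof. For each $i$, let a heater feed a tee switch with input temperature $s_i$. Its output carries flow $w_i$, and its other branch carries flow $1$. Join the outputs to one sink by a merging tree of valves, and fix the sink temperature at $S/(2W)$. The network is a tree without pumps, and all its merges are regulated.

By (5), the sink constraint is $\sum_iw_is_i=S$. In a feasible scheme, (9) then gives $\sum_iw_i\bar s_i=S$. Conversely, a solution of Subset Sum gives a feasible scheme by Lemma 2, with head $0$ after every valve of the merging tree. ∎

### Proof of Theorem 4

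We reduce from One-in-Three 3SAT without negations, which is NP-complete (Garey and Johnson 1979). Each clause has three variables, and exactly one must be true. Set $\delta=\gamma/100$.

For each variable $i$, let a heater feed a switch with input temperature $s_i$. Its output flow is the number of occurrences of $i$. A splitting tree of valves divides this output into unit flows. For each clause, a merging tree of valves joins the three corresponding unit flows into a sink with temperature fixed at $\kappa/3$. This forces the three values $s_i$ to sum to $1$.

In a feasible scheme $d(s_i)\le1/25$, so the rounded values also sum to $1$ in every clause. Conversely, a satisfying assignment gives a feasible scheme by Lemma 2, with head $0$ after every valve of the connecting trees.

With tee switches, all merges are regulated. With loop switches, all splits are regulated. The flows can be taken to be polynomially bounded multiples of $1/2$. All other numbers come from a finite list depending only on $f$. Hence the hardness is strong. ∎

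### Proof of Lemma 3

We first record two facts. Their mirror images hold for falling bands.

**Fact 1.** *The intersection of a rising band $X$ with an axis-parallel box, possibly degenerate or unbounded, is a rising band.*

Closure under minimum $\wedge$ and maximum $\vee$ is clear. Let $p,q$ lie in the intersection. The continuous map $z\mapsto(z\vee(p\wedge q))\wedge(p\vee q)$ sends $X$ into the intersection and fixes $p$ and $q$. So the intersection is connected.

**Fact 2.** *A compact polygonal set is a rising band if and only if its projection on the $T$-axis is an interval and its vertical sections are intervals with nondecreasing endpoints. The same holds with the axes exchanged.*

For a rising band, the sections are intervals by Fact 1, and closure under $\wedge$ and $\vee$ makes their endpoints nondecreasing. Conversely, interval sections with nondecreasing endpoints give closure under $\wedge$ and $\vee$. A compact set with connected sections over an interval is connected.

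We now follow Algorithm 1, which starts from boxes. Fact 1 covers all intersections with bounds.

*Segments.* A segment acts by

$$(T,H)\mapsto(\lambda_aT+(1-\lambda_a)T_a^g,\ H+\chi(T)),$$

where the gain $\chi$ is nondecreasing. By Fact 2 for vertical sections, images of rising bands are rising and preimages of falling bands are falling.

*Stations.* Heads are bounded, so we may limit throttling by a large constant. An image or preimage is then a Minkowski sum with a box, followed by an intersection with bounds. Adding a vertical interval preserves both kinds of band by Fact 2 for vertical sections. Adding a horizontal interval preserves them by Fact 2 for horizontal sections.

*Merges.* Let the two inputs of a formula in (8) have horizontal sections $[\ell_1(H),r_1(H)]$ and $[\ell_2(H),r_2(H)]$. Over the interval of common heights, the outputs have sections

$$[\alpha\ell_1+\beta\ell_2,\ \alpha r_1+\beta r_2]\quad\text{and}\quad\left[\frac{\ell_1-\beta r_2}{\alpha},\ \frac{r_1-\beta\ell_2}{\alpha}\right], \tag{11}$$

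respectively, before intersection with $B_v$. In the first case all four functions are nondecreasing. In the second, $\ell_1,r_1$ are nonincreasing and $\ell_2,r_2$ are nondecreasing. Fact 2 applies in both cases.

*Splits.* Both outgoing arcs of the split $v$ are stations, so a higher entry head never harms them. Thus, for $j\in\{b,c\}$, a computed falling band $D_j$ has the form

$$D_j=\{(T,H):T\in I_j,\ h_j(T)\le H\le\overline H_v\},$$

where $I_j$ is an interval and $h_j$ is nonincreasing with $h_j\le\overline H_v$. The set $D_b\cap D_c$ has the same form, with $I_b\cap I_c$ and $\max\{h_b,h_c\}$. It is a falling band.

For the other formula in (7), let $h^+(T)$ be the top of the vertical section of $U_a\cap B_v$. The section of $U_a\cap D_c$ is nonempty exactly where $h^+$ and $h_c$ are both defined and $h^+\ge h_c$. Since $h^+-h_c$ is nondecreasing, these temperatures form an interval. Over it, the enlarged set $U_b$ has sections $[\underline H_v,h^+(T)]$. It is a rising band. ∎

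### Proof of Lemma 4

By Fact 2, a band is bounded by an upper and a lower monotone polygonal chain. The chains join its two extreme corners and may touch.

Mark every chain vertex, except those at which the lower chain of a falling band bends convexly. Let $\mu$ be the number of marked vertices and $e$ the number of all vertices. Primes denote these numbers for the one or two inputs of a step. We claim that each step satisfies

$$\mu\le\mu'+\mu''+O(K),\qquad e\le e'+e''+2(\mu'+\mu'')+O(K). \tag{12}$$

*Boxes, stations and the enlarged set $U_b$.* Each new chain consists of a translated part of the corresponding old chain and $O(1)$ axis-parallel edges.

*Segments.* The map is affine and orientation-preserving on each of at most $K$ vertical strips. Vertices can appear or change type only on the lines between strips. Each such line contains at most two vertices of each chain.

*Merges.* Each chain is the graph of an endpoint function in (11), with jumps filled in by horizontal edges. At an interior height, it has two vertices if the function jumps, one if it has a kink, and none otherwise. At each such height, the new chain thus has at most as many vertices as its two input chains together.

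It remains to count marks. Both chains of $U_c$, and the upper chain of $D_a$, come from fully marked chains. The lower chain of $D_a$ has one marked vertex at each interior height where $\ell_1-\beta r_2$ is not locally convex. At such a height, either $\ell_1$ is not locally convex or $r_2$ is not locally affine. An input therefore has a marked vertex there.

*The intersection $D_b\cap D_c$.* Its upper chain has at most two edges. Extend each input's lower chain by an upward ray at its start and a rightward ray at its end. In the coordinates $(T-H,T+H)$, these become graphs of continuous piecewise linear functions on $\mathbb R$. Their concave kinks are marked vertices. The new lower chain is part of the graph of their maximum.

A concave kink of the maximum must be a concave kink of one of the functions. This gives the bound on $\mu$. Now cut the line at the at most $\mu'+\mu''$ concave kinks. Between cuts both functions are convex, so their maximum has no more pieces than the two have together. This gives the bound on $e$ and proves (12).

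There are $O(N)$ steps, and each computed set is used only once. Summing (12) over the tree gives $\mu=O(KN)$, and then $e=O(KN^2)$. ∎

### Proof of Lemma 5

Without merges there is one source, and only sets $D$ are computed. Say that $D$ has *type* $(m,e)$ if the $T$-axis can be partitioned into at most $m$ intervals, over each of which $D$ is defined by at most $e$ weak linear inequalities. The intervals may be single points and need not be closed.

A box has type $(1,4)$. Under intersection, types add, by taking the common refinement of the partitions. Taking the preimage across a segment adds at most $K$ to $m$ and $O(1)$ to $e$. It remains to show that a station does not increase $m$ and adds $O(1)$ to $e$. We use an exchange argument of the kind in Topkis (1978).

Let $C_1,C_2,\dots$ be the closures of the nonempty parts of the exit set over its intervals, from left to right. The exit set is compact, so it is the union of these convex polygons. Define

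$$\rho_i(T)=\min\{H':(T',H')\in C_i,\ T\le T'\le T+\Delta_a\},$$

with value $+\infty$ if there is no such point. The epigraph of $\rho_i$ is $C_i+[-\Delta_a,0]\times[0,\infty)$, which is defined by $e+O(1)$ inequalities. The entry set is

$$\{(T,H)\in B_u:H+P_a\ge\min_i\rho_i(T)\}.$$

Where the minimum is finite, let $i(T)$ be the least index attaining it. We claim that $i(T)$ is nondecreasing. Otherwise there are $T_1<T_2$ with $i(T_1)>i(T_2)$. Let $(T_1',H_1')$ and $(T_2',H_2')$ be the corresponding minimizing points. The order of the polygons gives

$$T_1<T_2\le T_2'\le T_1'\le T_1+\Delta_a<T_2+\Delta_a.$$

Both points are therefore admissible for both temperatures, so $H_1'=H_2'$. Then the smaller index $i(T_2)$ attains the minimum at $T_1$, a contradiction.

Where the minimum is infinite, every $\rho_i$ equals it. Hence the axis can be partitioned into at most $m$ intervals, on each of which the minimum equals a single $\rho_i$. This proves the claim about stations.

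Summing over the tree, every computed set has type $(O(KN),O(N))$. Taking closures of its parts gives the required polygons. ∎

### Proof of Theorem 5

Fix one linear piece of $f$ for each segment. The constraints on either side of a cut then define a polytope with a rational description of polynomial size. The vertices of its planar projection, and of a downward enlargement within $B_v$, have polynomial encoding length.

Every computed set is a finite union of such polygons. Each vertex of the union is a vertex of one polygon or a crossing of two edges. So it also has polynomial encoding length.

By Lemmas 4 and 5, every computed set has polynomially many vertices and edges, and we store it by these. Each step of Algorithm 1 consists of a bounded number of intersections and projections of polyhedral sets in fixed dimension. It therefore takes polynomial time. This proves the decision statement.

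To find a scheme, treat the segments in turn. The average temperature of a segment $(u,v)$ is an increasing affine function of $T_u$. Try the at most $K$ restrictions of $[\underline T_u,\overline T_u]$ that keep this average within one piece of $f$. Retain one for which Algorithm 1 still reports feasibility. After all segments have been treated, the constraints are linear. One linear program then gives a feasible scheme, with all pumps at their maxima. ∎
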